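# How Many Tasks Does a Shared Representation Need? Near-Tight Bounds for Fixed Budget Pure-Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Pure Exploration, Linear Bandits, Lower Bounds

## Summary

In multi-task representation learning (MTRL), $M$ linear bandits in $\mathbb R^d$ share an unknown $k$-dimensional representation. We ask how large $M$ must be for each task to be solved with the budget of a $k$-dimensional problem. For diverse tasks with equal budgets, constant error probability, small gaps and worst-case arm sets of polynomial size, the answer is $d^2+dk^2$ up to logarithmic factors, provided $k$ is polylogarithmically smaller than $d$. We also determine the required budget when there are fewer tasks, for every $M\ge d$.

## Contribution(s)

1. We prove a lower bound on the per-task budget of every adaptive algorithm. It has terms that decay as $M^{-1/2}$ and $M^{-1/3}$ (Theorem 1).
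   **Context:** Parameter counting predicts $M^{-1}$. The lower bound stated by Mukherjee et al. (2025) leaves open whether $M\approx d$ tasks suffice.
2. We give an algorithm that matches the lower bound up to logarithmic factors (Theorem 2).
   **Context:** To reach the $k$-dimensional budget, the guarantee of Mukherjee et al. (2025) asks for at least about $k^3d^4$ tasks, and that of Du et al. (2023) for $k^3d^3$. Both depend on the conditioning of the arms, and ours does not.

## Abstract

We study fixed-budget best-arm identification in $M\ge d$ linear bandit tasks in $\mathbb R^d$ that share a $k$-dimensional representation. The tasks satisfy the standard diversity assumption with a known, sufficiently small constant, and each is pulled $n$ times. Let $d$ be at least a large constant times $k$, and let all gaps be at least $\Delta$, where $\Delta\le d^{-1/2}$. We show that, in the worst case over arm sets of polynomial size, finding all best arms with constant probability takes

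$$n=\widetilde\Theta\Big(\frac1{\Delta^2}\min\Big\{d,\ k+\frac{kd}{\sqrt M}+\Big(\frac{k^5d}{M}\Big)^{1/3}\Big\}\Big).$$

This expression reaches the known-representation budget $k/\Delta^2$ at $M\approx d^2+dk^2$. The lower bound covers all adaptive algorithms. The upper bound is attained without estimating the representation and without eigenvalue conditions on the arms.

## 1 Introduction

A shared representation is most valuable when each task can afford only a few samples, as when treatments are sought for many diseases with few patients each. Mukherjee et al. (2025) introduced a fixed-budget model of this situation. For their algorithm FB-DOE they state an error probability with leading term about $M\exp(-n\Delta^2/(k\log_2k))$. This is the single-task rate of Yang & Tan (2021) with $k$ in place of $d$.

Their guarantee needs $Mn\gtrsim k^2d^2(\rho^E)^2/(\omega^2\Delta^2)$. Here $\rho^E$ is the value of the E-optimal design, and $\omega$ is the least eigenvalue of a latent design matrix. Arms in the unit ball have $\rho^E\ge d$ and $\omega\le1/k$, so the budget $n\approx k/\Delta^2$ is covered only if $M\gtrsim k^3d^4$. Similarly, the fixed-confidence bound of Du et al. (2023) is dominated by its $k$-dimensional term only if $M\gtrsim k^3d^3$. Yet the model has about $Mk+dk$ parameters, which suggests that $n\approx(k+dk/M)/\Delta^2$ should be enough. This raises two questions:

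> **1)** How many tasks are needed for a per-task budget of $\widetilde O(k/\Delta^2)$?
> **2)** What budget is needed when there are fewer tasks?

We answer both up to logarithmic factors, in the worst case over arm sets and under the conditions of Theorem 1.

**1)** We identify two obstacles that parameter counting misses. Detecting which arms respond to the representation takes about $d^2$ tasks. Learning how they respond takes about $dk^2$ tasks when a strong part of the representation masks a weak part.

**2)** We show that there is no further polynomial obstacle. Our algorithm, **F**ixed **B**udget **A**nchors with **I**nstrumental **V**ariables (FB-AIV), matches the lower bound for every $M\ge d$.

The closest lower bounds concern passive regression. Niu et al. (2024) and Cai et al. (2026) show that subspace estimation from few samples per task is governed by $Mn^2$ rather than $Mn$. Those bounds do not apply to a learner that chooses its arms and need not estimate the subspace. Aliakbarpour et al. (2023) study the trade-off between tasks and samples for halfspaces. Among bandit results, Yang et al. (2020) study regret summed over tasks, and Carpentier & Locatelli (2016) give single-task fixed-budget lower bounds. The reduction of Balagopalan et al. (2026) transfers fixed-confidence guarantees to a fixed total budget, and inherits their polynomial factors. Our use of anchor arms follows work on adaptive matrix completion and low-rank reinforcement learning (Krishnamurthy & Singh, 2013; Shah et al., 2020).

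## 2 MTRL Fixed Budget Linear Bandit

Section 2.1 gives the setting and Section 2.2 the lower bound. Sections 2.3 and 2.4 give the algorithm and its guarantee. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Preliminaries

Let $2\le k<d\le M$. The tasks share a set $\mathcal X$ of $A$ arms that lies in the unit ball and spans $\mathbb R^d$. Task $m$ has parameter $\theta_m=\mathbf Bw_m$, where $\mathbf B\in\mathbb R^{d\times k}$ has orthonormal columns and $\|w_m\|\le1$.

In each of $n$ rounds, the learner picks one arm $x_{m,t}$ per task and observes $r_{m,t}=x_{m,t}^\top\theta_m+\eta_{m,t}$. The noise is independent, centered and 1-sub-Gaussian. The learner then names one arm per task, and errs if any of them is suboptimal. This is the protocol of Mukherjee et al. (2025, Section 2.1). Their pseudocode instead divides $n$ equally among the tasks; here $n$ always counts pulls per task.

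**Assumption 2.1. (Diverse Tasks)** $\sigma_{\min}(\frac1M\sum_mw_mw_m^\top)\ge c_0/k$.

The learner knows $k$ and $c_0$. Put $\kappa=k/c_0$. Taking traces shows that $\kappa\ge k$. We call an instance *valid* if it satisfies all of the above. For the parameters, this means that $\|\theta_m\|\le1$ and that $\frac1M\sum_m\theta_m\theta_m^\top$ has rank $k$, with nonzero eigenvalues at least $1/\kappa$.

Let $0=\Delta_{m,1}<\Delta_{m,2}\le\dots\le\Delta_{m,A}$ be the gaps of task $m$, and let $H_{2,\rm lin}=\max_m\max_{2\le i\le k}i/\Delta_{m,i}^2$. Our bounds involve the *effective dimension*

$$D=\min\{d,\ k+T_1+T_2\},\qquad T_1=\frac{\kappa d}{\sqrt M},\qquad T_2=k\Big(\frac{\kappa^2d}{M}\Big)^{1/3}.\tag{1}$$

### 2.2 Lower Bound for Linear Fixed Budget MTRL

**Theorem 1. (Lower Bound)** *There are absolute constants $c,C$ with the following property. Let $M\ge d\ge Ck$, $c_0\le c$ and $0<\Delta\le d^{-1/2}$. If*

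$$n\le\frac{cD}{\Delta^2\log M},$$

*then every algorithm errs with probability at least $1/2$ on some valid instance with at most $d^2$ arms, standard Gaussian noise and all nonzero gaps at least $\Delta$.*

**Discussion 1.** The algorithm may be randomized, may pool all data after every round, and may know $\Delta$. The arm sets depend on $\Delta$ and become ill-conditioned as $\Delta\to0$, so the theorem is not a statement about every arm set. Poor conditioning is not the source of $T_1$, however. Lemma A.4 also applies at $\Delta=1/8$, where its arms have $\rho^E\le16d$. The term $T_2$ needs only $d$ arms.

**Proof (Overview):** We hide the best arm of task 1 and limit the help that the other tasks can give. For $T_1$, the other tasks carry the hidden direction with random signs. Their information about it is then quadratic in a small signal-to-noise ratio.

For $T_2$, half of the representation is a strong nuisance. It prevents a task from gaining much by pulling any one arm more than about $n/k$ times. As a result, the other tasks reveal no more about the latent feature of the hidden arm than one isotropic Gaussian observation would. Task 1 must find its best arm by correlating with this noisy feature. The proof is in Appendix A.2.

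### 2.3 Proposed Algorithm FB-AIV

FB-AIV has two stages of at most $n/2$ rounds each. It takes a parameter $\delta$ and does not know the gaps.

#### 2.3.1 Stage 1: Estimating the rewards

Let $\mu_x=(x^\top\theta_m)_{m\in[M]}\in\mathbb R^M$. These vectors lie in a common $k$-dimensional subspace. We write each of them as a combination of a few *anchor* arms, which all tasks measure accurately. For a multiple $t$ of $k$, we use two measurements.

- A **sweep** takes $t$ rounds. Let $\pi$ be the G-optimal design on $\mathcal X$, with design matrix $\mathbf V$. Each task draws its own $t$ arms independently from $\pi$. For every $x$, this gives the estimate $y_x\in\mathbb R^M$ with entries $y_{x,m}=\frac1t\sum_ix^\top\mathbf V^{-1}x_{m,i}r_{m,i}$.
- An **anchor measurement** of a list of $8k$ arms takes $8t$ rounds. Each task pulls each listed arm $t/k$ times. The sample means form an $M\times8k$ matrix.

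Regressing $y_x$ on noisy anchors would be biased. We use an independent replicate as an instrument, which is the classical remedy for errors in variables (Fuller, 1987). We then test the fit with an inner product of two independent residuals, so that noise variances need not be known.

Set $\lambda=C_1MD/(\kappa t)$, and let $L$ be the least odd integer above $C_2\log(AM)$. Here $C_1,C_2$ are large absolute constants.

**Algorithm 1: Reward estimation**

1. If $D=d$, return the entrywise median of $L$ sweeps. Otherwise mark all arms active.
2. Repeat the following for $L$ phases, or until no arm is active.
   - (a) Draw $8k$ anchors independently and uniformly from the active arms.
   - (b) Let $\mathbf U_1$ and $\mathbf U_2$ each be the average of $L$ fresh anchor measurements. Put $\mathbf W=(\mathbf U_1^\top\mathbf U_2+\lambda\mathbf I)^{-1}\mathbf U_1^\top$, or $\mathbf W=0$ if the inverse does not exist.
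   - (c) Run $L$ pairs of independent *trials*. A trial takes a fresh sweep and a fresh anchor measurement $\mathbf U'$. For every active $x$ it computes
   $$\alpha_x=\mathbf Wy_x,\qquad\widehat\mu_x=\mathbf U'\alpha_x,\qquad v_x=(y_x-\widehat\mu_x,\ \sqrt\lambda\,\alpha_x).$$
   - (d) Retire $x$ if the median of $\langle v_x,v_x'\rangle$ over the $L$ pairs is at most $25\lambda$. Its estimate is the entrywise median of $\widehat\mu_x$ over the first trials of the pairs.
3. Return the estimates, using $0$ for arms that are still active.

Algorithm 1 takes at most $34L^2t$ rounds. Stage 1 runs $J$ independent copies and takes entrywise medians, where $J$ is the least odd integer above $8\log(1/\delta)$. It uses the largest multiple $t$ of $k$ with $34L^2Jt\le n/2$.

#### 2.3.2 Stage 2: Per task arm elimination

Each task keeps the $k$ arms with the largest estimates and runs Sequential Halving (Karnin et al., 2013) on them. In a phase with $s\ge2$ survivors, it pulls each survivor $\lfloor n/(2s\lceil\log_2k\rceil)\rfloor$ times. It keeps the $\lceil s/2\rceil$ arms with the largest sample means in that phase.

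### 2.4 Probability of error

**Theorem 2.** *Consider any valid instance, and let $\Delta_*=\min_m\Delta_{m,k+1}$ and $\delta\in(0,1/2)$. If $n\ge CD\Delta_*^{-2}\log^2(AM)\log(1/\delta)$, then FB-AIV errs with probability at most*

$$\delta+2Mk\exp\Big(-\frac{n}{32H_{2,\rm lin}\lceil\log_2k\rceil}\Big).$$

**Discussion 2.** Up to a constant, the second term has the exponent that Mukherjee et al. (2025) state for FB-DOE. The condition on $n$ involves neither $\rho^E$ nor $\omega$, and it uses the $(k+1)$-st gap in place of the smallest one.

If all gaps are at least $\Delta$, then $H_{2,\rm lin}\le k/\Delta^2$. So in the range of Theorem 1, with at most $d^2$ arms, the least budget $n^*$ that guarantees error at most $1/4$ satisfies

$$\frac{cD}{\Delta^2\log M}\le n^*\le\frac{CD\log^2M}{\Delta^2}.$$

Every part of (1) can dominate. For example, take $k=d^{3/5}$ and constant $c_0$.

| Number of tasks | Order of $D$ |
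|---|---|
| $d\le M\le d^{6/5}$ | $d$ |
| $d^{6/5}\le M\le d^{8/5}$ | $kd/\sqrt M$ |
| $d^{8/5}\le M\le d^{11/5}$ | $(k^5d/M)^{1/3}$ |
| $M\ge d^{11/5}$ | $k$ |

**Proof (Overview):** In step 1 we show that random anchors represent most active arms exactly, with coefficients of norm at most one. In step 2 we show that such arms have small bias. In step 3 we show that the test measures the bias reliably, which accounts for $T_1$. In step 4 we bound the prediction variance. It contains a product of three noise terms, which accounts for $T_2$. The proof is in Appendix A.3.

**Corollary 3. (Number of Tasks)**

*(a) If $M\ge(d^2+dk^2)/c_0^2$ and $n\ge CH_{2,\rm lin}\log^2(AM)$, then FB-AIV with $\delta=1/8$ errs with probability at most $1/4$.*

*(b) Take $M,d,k,c_0,\Delta$ and $c$ as in Theorem 1, and let $1\le\Gamma\le d/k$. Suppose that an algorithm with $n\le c\Gamma k/(\Delta^2\log M)$ has error below $1/2$ on all instances described there. Then $M\ge c_0^{-2}\max\{d^2/\Gamma^2,\ dk^2/\Gamma^3\}$.*

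*Proof.* In (a) we have $D\le3k$ and $k/\Delta_*^2\le H_{2,\rm lin}$, so Theorem 2 applies. In (b), Theorem 1 forces $D<\Gamma k\le d$. Hence $T_1,T_2\le\Gamma k$, which is the claim. ∎

## 3 Conclusions and Future Directions

Under the conditions of Theorem 1, we determined the minimax per-task budget of linear MTRL within a factor $O(\log^3M)$. The task requirement of FB-DOE can be reduced to about $d^2+dk^2$, and in the worst case no further. Our lower bound concerns constant error probability and uses the cap on the budget of each task. We have not settled the logarithmic factors, the dependence on $\delta$, or the bilinear setting.

## A Appendix

### A.1 Probability Tools

We use three standard facts. The first two follow from Theorems 5.39 and 5.65 of Vershynin (2012), and the third is the usual net bound.

**(F1)** Let $\mathbf G\in\mathbb R^{r\times p}$ have independent isotropic rows whose sub-Gaussian norms are bounded by an absolute constant. If $r\ge Cp$, then the singular values of $\mathbf G/\sqrt r$ lie in $[1/2,2]$ with probability at least $0.99$.

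**(F2)** Call a family of vectors *$s$-regular* if any $s$ or fewer of them have a Gram matrix with spectrum in $[1/2,3/2]$. If $s\le cp/\log d$, then a family of at most $d$ independent uniform unit vectors in $\mathbb R^p$ is $s$-regular with probability at least $1-2e^{-cp}$.

**(F3)** Let $\Xi$ have $a$ columns and independent centered sub-Gaussian entries with variance proxy $\varsigma^2$. For a fixed $\mathbf H$ of rank at most $r$, we have $\|\mathbf H\Xi\|\le C\varsigma\|\mathbf H\|\sqrt{r+a+L}$ with probability at least $1-e^{-L}$.

We also use the following inequality. If $0\le a_i\le\bar a$ and $\sum_ia_i\le s\bar a$ for an integer $s$, then

$$\Big\|\sum_ia_iu_iu_i^\top\Big\|\le\bar a\max_{|I|\le s}\Big\|\sum_{i\in I}u_iu_i^\top\Big\|.\tag{2}$$

It holds because $(a_i/\bar a)$ is a convex combination of indicators of sets of size at most $s$.

**Lemma A.1.** *Let $P_0,\dots,P_N$ be laws of the transcript, where the best arm of task 1 under $P_j$ is arm $j$ for $j\ge1$. Then the average error probability under $P_1,\dots,P_N$ is at least $1-\frac1N-\big(\frac1{2N}\sum_j\mathrm{KL}(P_0\|P_j)\big)^{1/2}$.*

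*Proof.* Under $P_0$, the probabilities of naming arm $j$ sum to at most one. Apply Pinsker's and Jensen's inequalities. ∎

Call a family of laws $(P_\theta)_{\theta\in\mathbb R^r}$ *quadratic with information $Q$* if

$$dP_\theta/dP_0=\exp(\langle S,\theta\rangle-Q(\theta)/2).$$

Here the vector $S$ and the positive semidefinite quadratic form $Q$ are functions of the observation, and $Q$ is uniformly bounded. The transcript of a Gaussian bandit algorithm, including its random seed, is quadratic in the vector of means. Its information is diagonal, with the pull counts as entries. Linear substitutions preserve this property.

Part (b) of the next lemma extends the comparison of linear normal experiments (Hansen & Torgersen, 1974) to adaptive designs.

**Lemma A.2.** *Let $(P_\theta)$ be quadratic with information $Q$, and write $\theta=(\psi,\phi)$.*

*(a) Integrating out $\psi\sim\mathcal N(0,\varsigma^2\mathbf I)$ gives a family that is quadratic in $\phi$, with information $\min_\psi\{Q(\psi,\phi)+\|\psi\|^2/\varsigma^2\}$.*

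*(b) Suppose that $Q(\psi,\phi)\le\Lambda\|\psi\|^2+Q_2(\phi)$, where $\Lambda>0$ is a constant and $Q_2$ is a bounded form determined by the observation. Then the observation, together with auxiliary coordinates, can be generated by drawing $Y\sim\mathcal N(\psi,\mathbf I/\Lambda)$ and then sampling from a law $K_{Y,\phi}$. For almost every $y$, the family $(K_{y,\phi})_\phi$ is quadratic with information $Q_2$ and does not depend on $\psi$.*

*(c) If $Q(\theta-\theta')\le\epsilon^2$ for every observation, then $\mathrm{TV}(P_\theta,P_{\theta'})\le\epsilon/2$.*

*Proof.* (a) Complete the square in $\psi$.

(b) Let $\mathbf R\succeq0$ be the matrix of the form $\Lambda\|\psi\|^2+Q_2(\phi)-Q(\psi,\phi)$. Append to the observation a draw from $\mathcal N(\mathbf R^{1/2}\theta,\mathbf I)$. For some statistics $Y$ and $S_2$, the likelihood ratio becomes

$$e^{\Lambda\langle Y,\psi\rangle-\Lambda\|\psi\|^2/2}\,\mathcal L_\phi,\qquad\mathcal L_\phi=e^{\langle S_2,\phi\rangle-Q_2(\phi)/2}.$$

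This integrates to one for every $\psi$. By uniqueness of moment generating functions, $Y\sim\mathcal N(0,\mathbf I/\Lambda)$ under $P_{(0,\phi)}$ for every $\phi$. Hence $\mathbb E_0[\mathcal L_\phi\mid Y]=1$. This identity holds for all rational $\phi$ outside one null set. It extends to all $\phi$ by dominated convergence, since $Q_2$ is bounded. Take $K_{y,\phi}=\mathcal L_\phi\cdot P_0(\cdot\mid Y=y)$.

(c) The Hellinger affinity equals $\mathbb E_{(\theta+\theta')/2}\,e^{-Q(\theta-\theta')/8}\ge e^{-\epsilon^2/8}$. Hence $\mathrm{TV}^2\le1-e^{-\epsilon^2/4}\le\epsilon^2/4$. ∎

### A.2 Lower Bounds for Linear Bandits

Throughout this section, $M\ge d\ge Ck$ and $c_0\le c$, and the noise is standard Gaussian. We call $n$ *insufficient* if the conclusion of Theorem 1 holds. The reference laws $P_0$ need not come from valid instances.

**Lemma A.3.** *If $\Delta\le1$ and $n\Delta^2\le k/4$, then $n$ is insufficient.*

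*Proof.* Use the arms $\pm e_1,\dots,\pm e_d$. Divide tasks $2,\dots,M$ evenly among the parameters $e_1,\dots,e_k$. Let $\theta_1$ be one of the $2k\ge4$ vectors $\pm\Delta e_j$ with $j\le k$. These instances are valid and have gaps at least $\Delta$. Let $P_0$ have $\theta_1=0$. The average divergence is at most $n\Delta^2/(2k)\le1/8$, and Lemma A.1 applies. ∎

The next proof combines a random-sign mixture (Ingster & Suslina, 2003) with quadratic-phase vectors (Alltop, 1980).

**Lemma A.4.** *If $\Delta\le1/8$ and $n\Delta^2\le c\min\{d,T_1\}$, then $n$ is insufficient.*

*Proof.* **Step 1 (Define Environment):** Choose an odd prime $q\in[d/8,d/4]$. Identify $2q$ of the coordinates $k,\dots,d$ with $\mathbb C^q$. Let $\mathcal U$ consist of the $q^2$ unit vectors

$$q^{-1/2}\big(e^{2\pi\mathrm i(az^2+bz)/q}\big)_{z\in\mathbb Z_q},\qquad a,b\in\mathbb Z_q.$$

By the Gauss sum formula, distinct members have inner product at most $q^{-1/2}$ in absolute value. The arms are $e_i$ for $i<k$, $2\Delta e_i$ for $i\ge k$, and $2\Delta u$ for $u\in\mathcal U$. For every arm $x$ and a uniform $u\in\mathcal U$,

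$$\mathbb E_u\langle x,u\rangle^2\le8\Delta^2/q,\qquad\mathbb E_u\langle x,u\rangle^4\le32\Delta^4/q^2=:\chi^2.\tag{3}$$

Under $P_u$, let $\theta_1=u$. Split the other tasks into three groups of size at least $M/4$.

- In group I, $\theta_m=e_1/2+\varepsilon_m\gamma u$. The $\varepsilon_m$ are independent uniform signs, and $\gamma^2=8/\kappa\le1/4$.
- In group II, $\theta_m=e_1$.
- Group III is divided evenly among $e_1,\dots,e_{k-1}$.

All gaps are at least $\Delta$. For $z=a_0u+\sum_{1\le i<k}a_ie_i$ and any signs,

$$\frac1M\sum_m\langle z,\theta_m\rangle^2\ge\frac14\Big[\min_\pm\Big(\frac{a_1}2\pm\gamma a_0\Big)^2+a_1^2\Big]+\frac1{8k}\sum_{i\ge1}a_i^2\ge\frac{\gamma^2a_0^2}8+\frac1{8k}\sum_{i\ge1}a_i^2.$$

This is at least $\|z\|^2/\kappa$, so every instance is valid. Define $P_0$ by replacing $u$ with $0$.

**Step 2 (Divergence):** Under $P_0$, put $S_m=\sum_t\langle x_{m,t},u\rangle\eta_{m,t}$ and $V_m=\sum_t\langle x_{m,t},u\rangle^2$. The signs are independent, so even under adaptive sampling

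$$\frac{dP_u}{dP_0}=e^{S_1-V_1/2}\prod_{m\in\mathrm I}\cosh(\gamma S_m)\,e^{-\gamma^2V_m/2}.$$

We have $\mathbb E_0S_m=0$, $\mathbb E_0S_m^2=\mathbb E_0V_m$ and $\log\cosh z\ge z^2/2-z^4/12$. Therefore

$$\mathrm{KL}(P_0\|P_u)\le\tfrac12\mathbb E_0V_1+\tfrac{\gamma^4}{12}\sum_{m\in\mathrm I}\mathbb E_0S_m^4.$$

Let $F_t$ be the fourth moment of the $t$-th partial sum of $S_m$, averaged over $u$. Under $P_0$ the chosen arms are independent of $u$. By (3) and Cauchy–Schwarz,

$$F_t\le F_{t-1}+6\chi\sqrt{F_{t-1}}+3\chi^2\le(\sqrt{F_{t-1}}+3\chi)^2.$$

So $F_n\le9n^2\chi^2$, and the average divergence is at most $Cn\Delta^2/d+C(n\Delta^2/T_1)^2$. Lemma A.1 completes the proof. ∎

**Lemma A.5.** *Let $\ell=\log M$. Suppose that $k^2\ge d$, that $\Delta\le d^{-1/2}$, and that $k\ge C_0\ell$ for a large absolute constant $C_0$. If $k/4\le n\Delta^2\le c\min\{d,T_2\}/\ell$, then $n$ is insufficient.*

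*Proof.* **Step 1 (Define Environment):** Put $p=\lfloor(k-1)/2\rfloor$, $p'=k-1-p$ and $N=d-1-p'\ge d/2$. Write $\mathbb R^d=\mathbb R\oplus\mathbb R^{p'}\oplus\mathbb R^N$. Let $s=\lfloor c'p/\ell\rfloor\ge2$, where $c'\le1$ is the constant in (F2). Note that $n\ge kd/4\ge ks$.

By (F2), we can fix $s$-regular unit vectors $f_1,\dots,f_{d-1}\in\mathbb R^{p'}$ whose last $p'$ members span $\mathbb R^{p'}$. With $\beta=4\Delta\sqrt{N/p}\le1/2$, the $d$ arms are

$$x_0=(1,0,0),\qquad x_i=(0,f_i/2,\beta e_i)\ \ (1\le i\le N),\qquad x_i=(0,f_i/2,0)\ \ (i>N).$$

Draw independent uniform unit vectors $b_1,\dots,b_N\in\mathbb R^p$. Put $\mathbf G=\sqrt{p/N}\,[b_1,\dots,b_N]^\top$, and set $b_i=0$ for $i>N$. Let

$$\theta_1=(0,0,\mathbf Gb_*/2),\qquad\theta_m=(1/2,z_m,\mathbf Gz_m')\quad(m\ge2),$$

where $z_m\sim\mathcal N(0,\mathbf I/(64k))$ and $z_m'\sim\mathcal N(0,16\mathbf I/\kappa)$ are independent. Under $P_j$, for $j\in[N]$, we set $b_*=b_j$. Under $P_0$, $b_*$ is an independent uniform unit vector.

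By (F1), (F2) and chi-squared tail bounds, the following hold together with probability at least $0.9$.

- The singular values of $\mathbf G$ lie in $[1/2,2]$.
- The vectors $b_1,\dots,b_N$ are $s$-regular. In particular, their pairwise inner products are at most $1/2$.
- For all $m\ge2$, we have $\|z_m\|\le1/4$ and $\|z_m'\|\le1/8$.
- The empirical second moment of $(1/2,z_m,z_m')$ is at least a quarter of its expectation.

Theorem 5.39 of Vershynin (2012) gives the last item with any fixed fraction below one, so we may normalize it by $M$ instead of $M-1$. On this event the parameters have norm at most one. Their second moment has rank $k$, with nonzero eigenvalues at least $\frac14\min\{\frac14,\frac1{64k},\frac4\kappa\}\ge1/\kappa$. So the instance is valid. In each task $m\ge2$, arm $0$ is best by at least $1/4$.

For $i\ge1$, the mean of arm $i$ is

$$\mu_i=2\Delta\langle b_i,b_*\rangle\ \text{ in task 1},\qquad\langle f_i,\zeta_m\rangle+\langle b_i,\psi_m\rangle\ \text{ in task }m\ge2.$$

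Here $\zeta_m\sim\mathcal N(0,\mathbf I/(256k))$ and $\psi_m\sim\mathcal N(0,v\mathbf I)$, with $v=256\Delta^2/\kappa$. On the event above, arm $j$ is best in task 1 under $P_j$ by at least $\Delta$.

**Step 2 (Truncation):** Let $n_{mi}$ count the pulls of arm $i$ in task $m$. Fix $j\in[N]$, and stop the algorithm just before any round that would violate

$$n_{1j}\le100n/N\qquad\text{or}\qquad\sum_{m\ge2}n_{mj}\le100Mn/N.\tag{4}$$

Let $E_j$ be the event that the algorithm is not stopped and does not name arm $j$ for task 1. In a run of the original algorithm, each constraint fails for at most $N/100$ indices $j$. Hence $\frac1N\sum_jP_0(E_j)\ge0.98-1/N$.

We will show that the stopped transcripts under $P_0$ and $P_j$ are within $0.05$ in total variation. The average probability of an error on a valid instance with gaps at least $\Delta$ is then at least $0.83-1/N\ge1/2$, which proves the lemma.

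Condition on $b_{-j}=(b_i)_{i\in[N]\setminus\{j\}}$. This family is $s$-regular except with probability $0.01$, and we assume that it is.

**Step 3 (The nuisance caps the pull counts):** For now, treat the vector $\mu$ and the numbers $g_{mi}=\langle b_i,\psi_m\rangle$ as free parameters. Integrate out the $\zeta_m$. By Lemma A.2(a), task $m\ge2$ contributes the information

$$Q_m=\min_\zeta\Big\{\sum_in_{mi}(g_{mi}+\langle f_i,\zeta\rangle)^2+256k\|\zeta\|^2\Big\}.$$

The set $I=\{i\ge1:n_{mi}>n/s\}$ has fewer than $s$ elements. By regularity, there is a $\zeta$ with $\langle f_i,\zeta\rangle=-g_{mi}$ on $I$ and $\|\zeta\|^2\le2\sum_{i\in I}g_{mi}^2$. By (2), $\sum_{i\notin I}n_{mi}\langle f_i,\zeta\rangle^2\le(2n/s)\|\zeta\|^2$. Since $k\le n/s$,

$$Q_m\le2\sum_{i\notin I}n_{mi}g_{mi}^2+\frac{260n}{s}\|\zeta\|^2\le520\sum_i\bar n_{mi}g_{mi}^2,\qquad\bar n_{mi}=\min\{n_{mi},n/s\}.$$

Now substitute $g_{mi}=\langle b_i,\psi_m\rangle$ for $i\ne j$, and leave $g_{mj}$ free. Applying (2) to $b_{-j}$ bounds the total information by

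$$\sum_in_{1i}\mu_i^2+\Lambda_1\sum_{m\ge2}\|\psi_m\|^2+520\sum_{m\ge2}\bar n_{mj}g_{mj}^2,\qquad\Lambda_1=1040n/s.$$

**Step 4 (Reduction to one noisy copy of $b_j$):** Apply Lemma A.2(b) to $(\psi_m)_{m\ge2}$. The transcript can be generated from $\mu$, the numbers $g_{mj}$, and side information $O_m\sim\mathcal N(\psi_m,\mathbf I/\Lambda_1)$. The vector $O=(O_m)$ is independent of $(b_j,b_*)$ and has the same law under $P_0$ and $P_j$.

Given $O$, we have $\psi_m\sim\mathcal N(u_m,v'\mathbf I)$, where $v'=v/(1+v\Lambda_1)$. The posterior means $u_m$ are independent centered Gaussian vectors with covariance $(v-v')\mathbf I\preceq v^2\Lambda_1\mathbf I$. Because $\|b_j\|=1$,

$$g_{mj}=\langle b_j,u_m\rangle+\epsilon_m,$$

where the $\epsilon_m\sim\mathcal N(0,v')$ are independent of each other and of $(O,b_j,b_*)$. Integrate them out by Lemma A.2(a). Given $O$, this yields a family that is quadratic in $(b_j,\mu)\in\mathbb R^p\times\mathbb R^{d-1}$ and agrees with our model for unit $b_j$. Its information is at most

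$$\sum_in_{1i}\mu_i^2+520\sum_{m\ge2}\bar n_{mj}\langle u_m,b_j\rangle^2.$$

Let $s'=\lceil100Ms/N\rceil$. Use (F3) and a union bound over at most $M^{s'}$ sets. Except with probability $0.01$ over $O$,

$$\max_{|I|\le s'}\Big\|\sum_{m\in I}u_mu_m^\top\Big\|\le Cv^2\Lambda_1(p+s'\ell)\le Cv^2\Lambda_1\frac{Mp}d.$$

The last inequality uses $M\ge d$ and $s\ell\le p$. By (2) and (4), the information about $b_j$ is then at most $\Lambda_2\|b_j\|^2$, for the constant

$$\Lambda_2=C\Big(\frac{nv}s\Big)^2\frac{Mp}d\le\frac{Cp^2(n\Delta^2\ell)^2}{T_2^3}.\tag{5}$$

Apply Lemma A.2(b) again. Given $(b_{-j},O)$, the transcript is generated by drawing $Y\sim\mathcal N(b_j,\mathbf I/\Lambda_2)$ and sampling from $K_{Y,\mu}$. The family $K$ is the same under $P_0$ and $P_j$, and it is quadratic in $\mu$ with information $\sum_in_{1i}\mu_i^2$.

**Step 5 (Coupling):** Draw a uniform unit vector $b$ and $Y\sim\mathcal N(b,\mathbf I/\Lambda_2)$. Write

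$$b=\tau\,Y/\|Y\|+\sqrt{1-\tau^2}\,\xi.$$

By rotation invariance, given $(Y,\tau)$, the vector $\xi$ is uniform on the unit sphere of $Y^\perp$. Splitting $Y$ along $b$ and $b^\perp$ gives

$$\mathbb E\tau^2\le(\Lambda_2+1)\,\mathbb E[1/\chi^2_{p-1}]=\frac{\Lambda_2+1}{p-3}.$$

Let $\tau'$ be one coordinate of an independent uniform unit vector, and set $b'=\tau'Y/\|Y\|+\sqrt{1-\tau'^2}\,\xi$. Then $b'$ is uniform and independent of $Y$. Since $\|b-\xi\|^2\le2\tau^2$ and $\|b'-\xi\|^2\le2\tau'^2$,

$$\mathbb E\|b-b'\|^2\le C(\Lambda_2+1)/p.$$

Realize $P_j$ with $b_j=b_*=b$. Realize $P_0$ with the same $Y$, with $b_*=b'$, and with $b_j$ redrawn from its conditional law given $Y$. Let $\mu$ and $\mu'$ be the resulting means of task 1. By (4), every stopped transcript satisfies

$$\sum_in_{1i}(\mu_i-\mu_i')^2\le4n\Delta^2\max_{i\ne j}\langle b_i,b-b'\rangle^2+1600n\Delta^2/N=:\epsilon^2.$$

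The pair $(b,b')$ is independent of $b_{-j}$. By sub-Gaussianity on the sphere, the maximum has expectation at most $C(\ell/p)\,\mathbb E\|b-b'\|^2$. Using (5) and $k^2\ge d$,

$$\mathbb E\epsilon^2\le C\Big(\frac{n\Delta^2\ell}{T_2}\Big)^3+\frac{Cn\Delta^2\ell}{d}.$$

By Lemma A.2(c), the total variation distance is at most $0.02+\frac12\mathbb E\epsilon$. This is at most $0.05$ when $c$ is small. ∎

**Proof of Theorem 1.** Put $D_0=\max\{k,\min\{d,T_1\}\}$. Lemmas A.3 and A.4 cover $n\Delta^2\le c_1D_0$ for an absolute constant $c_1$, and they cover $n\Delta^2\le k/4$. Assume that neither inequality holds. We have $D\le2D_0+\min\{d,T_2\}$ and $T_2^3=kT_1^2\cdot k^2/d$.

Suppose that $k^2<d$ or $k<C_0\ell$. Then $k^2/d\le C_0\ell$, so $D\le3C_0\ell D_0$. For small $c$, this contradicts $c_1D_0<n\Delta^2\le cD/\ell$.

Hence $k^2\ge d$ and $k\ge C_0\ell$. For small $c$, the same two inequalities give $n\Delta^2\le2c\min\{d,T_2\}/\ell$, and Lemma A.5 applies. ∎

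### A.3 Linear Bandit Fixed Budget Proofs

Let $\mathcal W=\{(\langle g,w_m\rangle)_{m\in[M]}:g\in\mathbb R^k\}$. This subspace contains every $\mu_x$. By Assumption 2.1 and $\|w_m\|\le1$,

$$\|z\|_\infty^2\le\kappa\|z\|^2/M\qquad\text{for all }z\in\mathcal W.\tag{6}$$

The Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1) gives $x^\top\mathbf V^{-1}x\le d$ for every arm. Rewards have second moment at most $2$. So a sweep returns $y_x=\mu_x+\xi$, where $\xi$ has independent centered entries with variance at most $\sigma^2:=2d/t$.

Let $\mathbf U\in\mathbb R^{M\times8k}$ contain the mean vectors of the anchors. An anchor measurement returns $\mathbf U+\Xi$, where $\Xi$ has independent centered sub-Gaussian entries with variance proxy $\nu^2:=k/t$.

**Lemma A.6.** *With probability at least $3/4$, Algorithm 1 estimates every entry of every $\mu_x$ within $C\sqrt{D/t}$.*

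*Proof.* We repeatedly use Hoeffding's inequality in the following form. If each of $L$ independent values lies in an interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-L/8}$. Together with Chebyshev's inequality and a union bound, this settles the case $D=d$.

Now assume $D<d$, and put $T_3=\kappa k^{3/2}/\sqrt M$. Since $T_3^2=T_2^3/d$ and $T_2\le D<d$, we have $T_3\le D$. The inequalities $T_1\le D$ and $T_3\le D$ give

$$\sigma^2\sqrt M\le2\lambda/C_1,\qquad\nu^2k\le\nu^2\sqrt{kM}\le\lambda/C_1.\tag{7}$$

Steps 1–4 concern a single phase, conditionally on the past.

**Step 1 (Anchors cover most arms):** Call $x$ *covered* if $\mu_x=\mathbf U\alpha^*$ for some $\|\alpha^*\|\le1$. We use the exchangeability argument of Cohen et al. (2015).

Append to $\mathbf U$ the column $\mu_x$ of a uniformly random active arm. Let $\mathbf P$ be the orthogonal projector onto the row space of the resulting matrix. Its trace is at most $k$, so its last diagonal entry $P_{xx}$ has mean at most $1/8$. Thus $P_{xx}\le1/2$ with probability at least $3/4$.

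The identity $[\mathbf U,\mu_x]\mathbf P=[\mathbf U,\mu_x]$ then gives $\mu_x=\mathbf U\alpha^*$ with $\alpha^*_i=P_{ix}/(1-P_{xx})$. Moreover, $\|\alpha^*\|^2=P_{xx}/(1-P_{xx})\le1$. So the expected fraction of active arms that are not covered is at most $1/4$.

**Step 2 (Covered arms have small bias):** Write $\mathbf U_i=\mathbf U+\Xi_i$, and let $\Pi$ be the projector onto $\mathcal W$. The entries of $\Xi_i$ have variance proxy $\nu^2/L$. By (F3), with probability at least $1-4e^{-L}$,

$$\|\Pi\Xi_1\|^2,\ \|\Pi\Xi_2\|^2\le C\nu^2k,\qquad\|\Xi_1\|^2\le C\nu^2M,\qquad\|\Xi_1^\top\Xi_2\|\le C\nu^2\sqrt{kM}.\tag{8}$$

The last bound is obtained by conditioning on $\Xi_1$. From now on, fix the anchors and matrices $\Xi_1,\Xi_2$ that satisfy (8). By (7), for large $C_1$,

$$\frac{\|\Pi\Xi_1\|+\|\Pi\Xi_2\|}{\sqrt\lambda}+\frac{\|\Xi_1^\top\Xi_2\|}\lambda\le\frac12.\tag{9}$$

Let $\mathbf K=\mathbf U^\top\mathbf U+\lambda\mathbf I$ and $\widehat{\mathbf K}=\mathbf U_1^\top\mathbf U_2+\lambda\mathbf I$. We have $\|\mathbf K^{-1/2}\mathbf U^\top\|\le1$ and $\mathbf U^\top=\mathbf U^\top\Pi$. So the left side of (9) bounds $\|\mathbf K^{-1/2}(\widehat{\mathbf K}-\mathbf K)\mathbf K^{-1/2}\|$, and therefore $\|\mathbf K^{1/2}\widehat{\mathbf K}^{-1}\mathbf K^{1/2}\|\le2$. It follows that

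$$h:=\|\mathbf K^{1/2}\mathbf W\|^2\le4\Big(1+\frac{\|\Xi_1\|}{\sqrt\lambda}\Big)^2\le8\Big(1+\frac{\kappa k}D\Big)\le16\sqrt{M/k},\tag{10}$$

where the last step uses $T_3\le D$.

For an active arm $x$, define

$$\bar\alpha=\mathbf W\mu_x,\qquad\Phi=\|\mu_x-\mathbf U\bar\alpha\|^2+\lambda\|\bar\alpha\|^2.$$

If $x$ is covered, then $\bar\alpha-\alpha^*=-\widehat{\mathbf K}^{-1}(\mathbf U_1^\top\Xi_2+\lambda\mathbf I)\alpha^*$. By (9), $\|\mathbf K^{1/2}(\bar\alpha-\alpha^*)\|\le2(\frac12+1)\sqrt\lambda$. The triangle inequality gives $\sqrt\Phi\le3\sqrt\lambda+\sqrt\lambda\|\alpha^*\|$. So covered arms have $\Phi\le16\lambda$.

**Step 3 (The test estimates $\Phi$):** In a trial, write $\mathbf U'=\mathbf U+\Xi'$. The mean $\bar v$ of $v_x$ satisfies $\|\bar v\|^2=\Phi$, and

$$v_x-\bar v=(\xi,0)+(-\mathbf U\mathbf W\xi,\ \sqrt\lambda\,\mathbf W\xi)-(\Xi'\alpha_x,0).$$

The first term has a diagonal covariance with entries at most $\sigma^2$. The second has a covariance of rank at most $8k$ and norm at most $\sigma^2h$. The third has a diagonal covariance with entries at most

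$$\nu^2\,\mathbb E\|\alpha_x\|^2\le\nu^2(\Phi+8k\sigma^2h)/\lambda.\tag{11}$$

The covariance $\Sigma$ of $v_x$ is at most three times the sum of these three matrices. By (7) and (10), $\sqrt k\,\sigma^2h\le32\lambda/C_1$ and $\nu^2\sqrt M/\lambda\le1/(C_1\sqrt k)$. Hence, for large $C_1$,

$$\|\Sigma\|_F\le3\Big[\sigma^2\sqrt M+\sqrt{8k}\,\sigma^2h+\frac{\nu^2\sqrt M}\lambda(\Phi+8k\sigma^2h)\Big]\le\frac{\Phi+\lambda}{40}.$$

For two independent trials, $\langle v_x,v_x'\rangle$ has mean $\Phi$ and variance

$$2\bar v^\top\Sigma\bar v+\|\Sigma\|_F^2\le(\Phi+\lambda)^2/16.$$

So the median in line 2(d) is within $(\Phi+\lambda)/2$ of $\Phi$, except with probability $e^{-L/8}$. In that case a covered arm is retired, and a retired arm has $\Phi\le51\lambda$.

**Step 4 (Prediction error):** Suppose that $\Phi\le51\lambda$. We have

$$\widehat\mu_x-\mu_x=(\mathbf U\bar\alpha-\mu_x)+\mathbf U\mathbf W\xi+\Xi'\alpha_x.$$

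The first term lies in $\mathcal W$, and so does the range of $\mathbf U\mathbf W$. By (6), every row of $\mathbf U\mathbf W$ has squared norm at most $\kappa h/M$. With (11), each entry of $\widehat\mu_x$ has mean squared error at most

$$\frac{\kappa\Phi}M+\frac{\kappa\sigma^2h}M+\frac{\nu^2\Phi}\lambda+\frac{8k\nu^2\sigma^2h}\lambda.$$

The first three terms are at most $51C_1D/t$, $32T_1/t$ and $51k/t$. By (10), the fourth is at most

$$\frac{128}t\Big(\frac{\kappa k^2d}{MD}+\frac{\kappa^2k^3d}{MD^2}\Big)\le\frac{128}t\Big(\frac{T_1T_3}D+\frac{T_2^3}{D^2}\Big)\le\frac{256D}t.$$

So the median prediction of each entry is within $C\sqrt{D/t}$, except with probability $e^{-L/8}$. The value $\Phi$ is determined before the trials, so the test and the predictions need not be independent.

**Step 5 (All phases):** Over all phases, arms and tasks, the exceptional events in Steps 2–4 have total probability at most $L(4+A+AM)e^{-L/8}$. Outside them, every retired arm is estimated accurately and every covered arm is retired.

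Multiply the number of active arms by the indicator that no exceptional event has yet occurred. By Step 1, the expectation of this product shrinks by a factor of at least four in each phase. So the total failure probability is at most $L(4+A+AM)e^{-L/8}+A4^{-L}$. This is at most $1/4$ for large $C_2$. ∎

**Proof of Theorem 2.** **Stage 1:** Since $\Delta_*\le2$ and $D\ge k$, the condition on $n$ makes $t$ a positive multiple of $k$. It also makes the error bound in Lemma A.6 smaller than $\Delta_*/2$. A majority of the $J$ copies succeed, except with probability $e^{-J/8}\le\delta$. In that case, the best arm of each task has a larger estimate than every arm of rank greater than $k$. It is therefore among the $k$ arms kept.

**Stage 2:** Suppose that the best arm of task $m$ is dropped in a phase with $s$ survivors. Then $\lceil s/2\rceil$ other survivors have sample means at least as large. One of them has rank at least $\lceil s/2\rceil+1$ in $\mathcal X$. Since $\lceil s/2\rceil+1\le k$, its squared gap is at least $s/(2H_{2,\rm lin})$.

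Each survivor is pulled at least $n/(4s\lceil\log_2k\rceil)$ times. By the sub-Gaussian tail bound and a union bound, the best arm is dropped in this phase with probability at most

$$(s-1)\exp\Big(-\frac n{32H_{2,\rm lin}\lceil\log_2k\rceil}\Big).$$

The values $s-1$ sum to at most $2k$ over the phases. Summing over the $M$ tasks and adding $\delta$ proves the theorem. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $M,\ A,\ n$ | Numbers of tasks, arms and pulls per task |
| $d,\ k$ | Ambient and latent dimensions |
| $\kappa=k/c_0$ | Diversity parameter |
| $D,\ T_1,\ T_2$ | Effective dimension and its terms, defined in (1) |
| $\Delta,\ \Delta_*$ | Lower bound on all nonzero gaps, and smallest $(k+1)$-st gap |
| $H_{2,\rm lin}$ | $\max_m\max_{2\le i\le k}i/\Delta_{m,i}^2$ |
| $\mu_x,\ \mathbf U$ | Means of arm $x$ and of the anchors across tasks |
| $\sigma^2,\ \nu^2$ | Noise levels of a sweep and of an anchor measurement |
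| $\lambda,\ \mathbf W$ | Ridge parameter and instrumental regression matrix |
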